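# Navigation of a Quadratic Potential with Arbitrary Obstacles from One Scalar Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive navigation laws need a direction from each obstacle, such as its normal or the bearing of its center, and their guarantees restrict its shape. Known alternatives give the controller a memory or a clock. This paper shows that none of these is necessary. Let the free space be the set where an unknown function $\beta$ is positive. In every dimension $n\ge2$ we construct a time-invariant Lipschitz feedback $\dot x=F(x-x^*,\beta(x))$ that reads only the position relative to the goal and the current value of $\beta$. The same $F$ avoids collisions and reaches the goal from almost every initial position in all connected worlds that satisfy a given bound on size and smoothness, whatever their shape and topology. In the plane, $F$ is a closed formula with one gain. In higher dimensions it stores a finite program in the fine structure of the position. As a special case, star worlds can be navigated without a diffeomorphism, normals or centers, which answers a question of Kumar, Paternain and Ribeiro.

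*Keywords:* Obstacle Avoidance; Reactive Navigation; Static Output Feedback; Minimal Sensing

## 1 Introduction

A basic question in motion planning is how little an agent needs to sense and remember in order to reach a goal among obstacles. In this paper we show that an agent that knows its position relative to the goal needs one number from its surroundings and no memory. The number can be the distance to the nearest obstacle, reported without its direction.

The result is best compared with the three resources on which earlier guarantees rely. The first is knowledge of the obstacles' shapes. Navigation functions solve the problem in sphere worlds (Koditschek and Rimon, 1990). A diffeomorphism carries the solution to star worlds (Rimon and Koditschek, 1992) and to obstacles recognized from a catalogue (Vasilopoulos et al., 2020).

The second resource is directional sensing. Laws that use normals, closest points or range scans converge when the obstacles are sufficiently curved (Filippidis and Kyriakopoulos, 2012; Paternain et al., 2018; Arslan and Koditschek, 2019; Cheniouni et al., 2023). Modulation methods address stars and trees of stars using both a normal and a reference point (Huber et al., 2019, 2023). The work closest to ours is that of Kumar, Paternain and Ribeiro (2019). They observe that a Hessian correction removes the normals from the dynamics for ellipsoids, leaving only the values of the obstacle functions and the vectors from the centers. They report experiments with star obstacles (Kumar et al., 2020), and leave open a guarantee for star worlds with this information and no diffeomorphism.

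The third resource is an internal state. Bug algorithms and hybrid controllers handle general planar shapes by storing a mode and data about earlier contacts (Lumelsky and Stepanov, 1987; Taylor and LaValle, 2014; Sawant et al., 2023). Extremum seeking needs only function values, but it recovers gradients by means of oscillators and filters (Angélico et al., 2019; Williams et al., 2024; Poveda and Teel, 2025). The gradient-free isoline tracker of Matveev et al. (2015) uses the time derivative of the reading.

We dispense with all three resources, for smooth obstacles of any shape in any dimension. We know of no earlier convergence guarantee for a static, time-invariant law with a single scalar obstacle measurement, even among unknown balls.

Several ingredients have precedents. Putting a measurement inside the phase of a sinusoid is the device of bounded extremum seeking (Scheinker and Krstić, 2014), which we use without its clock. Leaving a wall once the goal is nearer than at first contact is a rule from the bug literature. We discard exceptional trajectories with the density argument of Rantzer (2001). The construction for $n\ge3$ draws on vector fields over cell decompositions (Lindemann and LaValle, 2009) and on the simulation of automata by flows (Moore, 1990; Branicky, 1995). Here, however, the simulation has no state variables of its own, and it must start itself from almost every point, arbitrarily close to an unknown wall.

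Section 2 states the problem, and Section 3 presents the dynamics and the two main theorems. Sections 4 and 5 prove them. Section 6 lists what remains open, and the appendices contain three computations.

## 2 Potential, Obstacles, & Scalar Feedback

A point agent in $\mathbb R^n$ controls its velocity and seeks the minimizer of $f_0(x)=\frac12\|x-x^*\|^2$. We put $x^*=0$. The free space is $\mathcal F=\{\beta>0\}$, where the function $\beta$ is unknown. The designer knows only a constant $H\ge1$ for which the following holds.

**Assumption 1 (The world is smooth at a known scale).** The function $\beta:\mathbb R^n\to\mathbb R$ is $C^2$, with $\|\nabla\beta\|\le H$ and $\|\nabla^2\beta\|\le H$. The set $\mathcal F$ is connected and lies in the ball $\|x\|\le H$. Moreover $\beta(0)\ge1/H$, and $\|\nabla\beta\|\ge1/H$ wherever $0\le\beta\le1/H$.

Every bounded connected domain with $C^2$ boundary that contains the goal has such a description. Two choices of $\beta$ are of particular interest.

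- *A range sensor.* Let $\beta$ be a smooth saturation of the signed distance to $\partial\mathcal F$. Then $H$ depends only on the size of the world, the width of a tubular neighborhood of its boundary, and the clearance of the goal.
- *A product of obstacle functions.* Let disjoint star obstacles $\{\beta_i\le0\}$ lie in the interior of a compact convex workspace $\{\beta_0\ge0\}$. Suppose each $\beta_i$ is $C^2$ with zero as a regular value. Take $\beta=\prod_{i\ge0}\beta_i$, modified far outside the workspace to bound its derivatives.

Under Assumption 1, the boundary $\partial\mathcal F=\{\beta=0\}$ has a tubular neighborhood of width $H^{-2}$, and its distance from the goal is at least $H^{-2}$. Flowing along $\pm\nabla\beta$ gives two more facts. A point with $0<\beta\le1/H$ is within $H\beta$ of the boundary. For $0<b<1/H$, the set $\{\beta\ge b\}$ is a retract of $\mathcal F$ and is therefore connected.

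A *scalar feedback* is a locally Lipschitz map $F:\mathbb R^n\times\mathbb R\to\mathbb R^n$ with $F(x,b)=0$ for $b\le0$. Its closed loop is
$$\dot x=F(x,\beta(x)).\tag{1}$$
Boundary points are equilibria of (1). By uniqueness, solutions that start in $\mathcal F$ exist and remain in $\mathcal F$ for all time, so there are no collisions. We say that $F$ *navigates* the world if the goal is asymptotically stable and $x(t)\to0$ for Lebesgue almost every $x(0)\in\mathcal F$.

### 2.1 A volume criterion

**Lemma 1.** *Let $G$ be a $C^1$ vector field on an open set $U$. Let $\varrho>0$ be $C^1$ and integrable on $U$, with $\operatorname{div}(\varrho G)>0$. Then the points whose trajectories stay in $U$ for all $t\ge0$ form a null set.*

*Proof.* The time-one map sends this set into itself. If the set had positive measure, Liouville's formula would give its image a strictly larger $\varrho$-measure. ∎

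Lipschitz flows preserve null sets. Hence the trajectories that *eventually* stay in $U$ also start in a null set.

## 3 Navigation Fields without Directional Sensing

The dynamics of Kumar et al. (2019) add a push away from each obstacle center to the attraction $-\beta\,(x-x^*)$. We keep the attraction. Since no direction in which to push is available, we let the reading rotate the velocity.

### 3.1 Proposed Navigation Dynamics

Identify the plane with $\mathbb C$, and consider first the law $\dot x=e^{ik\log\beta}$ for large $k$. The heading turns one way while $\beta$ increases and the other way while $\beta$ decreases. It therefore locks onto a tangent of the level set, and the agent follows the wall at nearly constant $\beta$.

Now use this law only where $k\beta<\|x\|$, and move toward the goal elsewhere. An agent that meets a wall at distance $r$ from the goal follows it at clearance $\beta\approx r/k$. It is released when its distance from the goal drops below $r$. In this way the clearance holds the number that a bug algorithm would keep in memory.

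The two behaviors must be joined without creating attractors. For $x=re^{i\theta}\neq0$ and $b>0$, define
$$\varphi=k\log(kb)+\theta,\qquad j=\Big\lfloor\frac{\varphi}{2\pi}+\frac12\Big\rfloor,\qquad \sigma=k\log r+\theta-2\pi j,\qquad m=\frac{1+\operatorname{sat}\sigma}2,$$
where $\operatorname{sat}$ clips its argument to $[-1,1]$. The proposed feedback is
$$F_k(x,b)=-bx+bx\,m\Big(1+\cos\varphi+\big(i-\tfrac1k\big)\sin\varphi\Big).\tag{2}$$
We set $F_k=0$ if $x=0$ or $b\le0$.

Formula (2) does not depend on the branch of $\theta$. The factor $m$ jumps only where $\varphi\equiv\pi \pmod{2\pi}$, and there the last bracket vanishes. Thus $F_k$ is continuous. Its piecewise derivatives are $O(kb)$ in $x$ and $O(kr)$ in $b$, so it is a scalar feedback. Since $|\varphi-2\pi j|\le\pi$,
$$\Big|\sigma-k\log\frac r{kb}\Big|\le\pi.\tag{3}$$
In particular, for $k\ge6$ we have $F_k=-bx$ whenever $b\ge2r/k$.

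### 3.2 Convergence Guarantees

**Theorem 1.** *For every $H$ there is a $K$ such that, for all $k>K$, the feedback (2) navigates every planar world that satisfies Assumption 1.*

**Theorem 2.** *For every $n\ge3$ and every $H$ there is a scalar feedback, smooth on $\{b>0\}$, that navigates every world in $\mathbb R^n$ that satisfies Assumption 1.*

By the examples in Section 2, a range sensor without bearing suffices in all smooth worlds. Likewise, the value of the product of the obstacle functions suffices in all smooth star worlds. The proofs use no result of Kumar et al. (2019), and they proceed as follows.

- In the plane, the heading locks onto the wall and each lap increases the clearance. Almost every trajectory therefore leaves the wall-following region (Sections 4.1 and 4.2).
- From any point outside that region, the distance to the goal later drops by a fixed factor (Section 4.3).
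- For $n\ge3$, we write finite programs, one for each order of magnitude of $\beta$. The top program finds the goal, and each of the others raises $\beta$ to the next order (Section 5.1).
- Each instruction is assigned a periodic family of thin tubes, so the tube that contains the agent records the current instruction. Volume expansion drives almost every trajectory into the tubes and through the programs (Sections 5.2–5.4).

**Remark 1.** "Almost every" cannot be improved to "every", because the basin of an asymptotically stable equilibrium is contractible. The theorems concern exact measurements, and we claim no bound on path length or on sensitivity to noise. The feedback of Theorem 2 performs an exhaustive search. It shows what information suffices and is not proposed for implementation.

## 4 Proof of Theorem 1

In this section $c$ and $C$ denote positive constants that depend only on $H$, and $k$ is large in terms of $H$.

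### 4.1 Locking onto the wall

Put $\rho=\log r$, $u=\rho+\theta/k$ and $w=u+i\theta$. Then $\sigma=ku-2\pi j$, and the closed loop becomes
$$\dot w=\beta f,\qquad f=P+iQ=-1+m(1+e^{i\varphi}).\tag{4}$$
Branches of $w$ differ by translations. Lengths, angles and gradients will refer to $w$, while distances to $\partial\mathcal F$ remain Euclidean. A prime denotes the derivative with respect to arclength $s$ along a nonconstant trajectory, and we write $w'=e^{i\psi}$.

Call $\mathcal A=\{\sigma>0\}$ the *active set*. It is open, because $j$ is upper semicontinuous. By (3), we have $\beta\le2H/k$ on $\mathcal A$, and
$$\rho\ge\log(k\beta)-\frac\pi k\ \text{ on }\mathcal A,\qquad|\rho-\log(k\beta)|\le\frac\pi k\ \text{ on }\mathcal F\cap\partial\mathcal A.\tag{5}$$
At inactive points $m\le1/2$, so $P<0$ unless $f=0$. A *sojourn* is a maximal parameter interval spent in $\mathcal A$.

Let $\mathcal N\subset\mathcal F$ be a collar of $\partial\mathcal F$ of small fixed width $d_0$. It contains $\mathcal A$. On $\mathcal N$ write
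$$\nabla\varphi=\frac k\beta\nabla\beta+i=g\nu,\qquad g>0,\qquad\nu=e^{i\alpha}=p+iq.$$
The vector $\nu$ is within $C/k$ of the direction of $\nabla\beta$, and $\|\nabla\alpha\|\le C$. On $\mathcal A$ we have $g\ge ck^2$.

Put $\Theta=\psi-\alpha$ and fix a small $\eta\le1/10$. Motion is *forward* if $|\Theta-\pi/2|\le\eta$ and *backward* if $|\Theta+\pi/2|<\eta$, modulo $2\pi$.

On the component of $\mathcal N$ adjacent to a boundary curve $\Gamma$, let $\ell$ be the arclength coordinate of the nearest point of $\Gamma$. We orient it with the obstacle on the left, normalize one lap to $1$, and continue it along paths. For small $d_0$ and $\eta$ we have $|\ell'|\le C$, with $\ell'\ge c$ in forward motion and $\ell'\le-c$ in backward motion.

Finally, fix $\delta>0$ so that a path in $\mathcal F$ of length $\delta$ that starts within $d_0/2$ of the boundary stays in $\mathcal N$ and changes $\alpha$ by at most $\eta$.

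**Lemma 2.** *In a sojourn one can take $|\psi-\varphi|<\pi/2$. Almost everywhere in it, both $\psi'$ and $\Theta'$ have the form $\gamma\,(\cos\Theta+O(1/k))$, with $\gamma\ge ck^2$.*

*Proof.* See Appendix A. ∎

Thus $\Theta$ is repelled from the backward cone and attracted to the forward cone. Every sojourn consists of a *backward phase*, a *turn* of length at most $C/k^2$, and a *forward phase*, in this order. Any of the three may be empty. The total change in $\Theta$ is at most $2\pi$.

The function $\alpha-\theta$ gains $2\pi$ in one lap. Around an inner obstacle, $\alpha$ gains $2\pi$ and $\theta$ returns to its value. Along the outer wall, $\theta$ loses $2\pi$, while $\alpha$, which is measured in the rotating frame of $w$, returns to its value. Hence $\alpha-\theta-2\pi\ell$ is single valued on each component of $\mathcal N$. Its oscillation is at most $C$, because its gradient and the length of $\Gamma$ are bounded. The identity
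$$k\log(k\beta)=(\varphi-\psi)+\Theta+(\alpha-\theta)$$
now shows that the increments between any two points of a sojourn satisfy
$$|k\,\Delta\log\beta-2\pi\,\Delta\ell|\le C.\tag{6}$$

### 4.2 Leaving and entering the active set

**Lemma 3.** *Almost every trajectory has infinite length in $w$, and each of its sojourns has finite length.*

*Proof.* A trajectory of finite length converges to a point other than the goal. This point is not on $\partial\mathcal F$, since otherwise the trajectory would eventually be active and (6) would bound $\log\beta$. The limit is therefore a zero of $f$, where $\sigma=0$ and $\varphi\equiv0$.

Near such a zero the field is $C^2$, and at the zero $dP=k\,du$. The linearization of (4) thus has the eigenvalue $k\beta>0$. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the zero has a neighborhood in which the points that never leave lie on a $C^1$ disk of positive codimension. Countably many such neighborhoods cover all the zeros. This proves the first claim.

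Consider a sojourn of infinite length. It has no forward phase, since (6) would give $\beta\to\infty$. So it is backward forever, and (6) gives $\beta\to0$. Eventually $\sigma>1$, so that $f=e^{i\varphi}$ and $\operatorname{div}f=-g\sin\Theta>0$. Lemma 1, applied to $f$ with the area form $du\,d\theta$ on $\mathcal N$, shows that these trajectories form a null set. ∎

From now on we consider only trajectories with the two properties in Lemma 3. An *entry* is an inactive point at which a sojourn begins.

**Lemma 4.** *At an entry, $\varphi\equiv\psi\equiv\pi$ and $p\ge0$. The sojourn that follows has a backward phase of length at most $C/k$. If $\rho_{\rm in}$ and $\rho_{\rm out}$ are the values of $\rho$ at its ends, then*
$$\rho\ge\rho_{\rm in}-C/k\ \text{ throughout},\qquad\rho_{\rm out}\le\rho_{\rm in}+(C+2\pi\Delta\ell)/k.\tag{7}$$

*Proof.* Near a point with $\varphi\not\equiv\pi$, the index $j$ is constant. There $\dot\sigma=k\beta P\le k\beta\sigma$ whenever $\sigma>0$, so by Gronwall's inequality $\sigma$ cannot become positive. At an entry, therefore, $\varphi\equiv\pi$ and $f=-1$. If $p<0$, then $\varphi'=-gp>0$. In that case $j$ stays constant for a while and $\sigma$ decreases, so no sojourn begins.

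During the first $\delta$ of the backward phase we have $|\psi-\pi|\le3\eta$. Hence $u'\le-1/2$, and $\varphi$ stays within $\pi$ of its initial value. By (5), the quantity $ku-\varphi=k\log(r/k\beta)$ starts at most at $\pi$ and stays at least $-\pi$. The phase thus has length at most $6\pi/k$.

It follows that $\ell$ decreases by at most $C/k$ during the sojourn. Now (5) and (6) give (7). ∎

### 4.3 Navigating around the obstacle

The next lemma says that an agent that does not approach the goal must be moving forward along the wall.

**Lemma 5.** *Let $x(s_0)$ be inactive and within $d_0/2$ of the boundary. Put $J=[s_0,s_0+\delta]$ and $D=u(s_0)-\min_Ju$. Then*

1. *$u$ is nonincreasing on the set of inactive parameters in $J$;*
2. *the part of $J$ outside forward phases has length at most $C(D+1/k)$.*

*Proof.* See Appendix B. ∎

**Lemma 6.** *There is a $c_0>0$, depending only on $H$, such that every inactive point of the trajectory is followed by an inactive point at which $\rho$ is smaller by at least $c_0$.*

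*Proof.* Suppose the claim fails at $s_0$, and put $\rho_0=\rho(s_0)$. We choose $c_0$ small and then $k$ large. By (7),
$$\rho(s)\ge\rho_0-2c_0\qquad\text{for all }s\ge s_0.\tag{8}$$

We first show that the agent completes a lap. Let $s_{l+1}$ be the first inactive parameter that is at least $s_l+\delta$. Suppose that $\rho(s_l)\le\rho_0+c_0$. Then $x(s_l)$ is within $d_0/2$ of the boundary. Otherwise the agent would move radially and lower $\rho$ by at least $d_0/(4H)$, contrary to (8).

Lemma 5 therefore applies at $s_l$, with $D\le3c_0+\delta/k$. It shows that all but a small fraction of $[s_l,s_l+\delta]$ is forward. The rest of $[s_l,s_{l+1})$ lies in one sojourn, in which $\ell$ decreases by at most $C/k$. So the agent stays in one component of $\mathcal N$, and
$$\ell(s_{l+1})-\ell(s_l)\ge c_1$$
for a constant $c_1>0$. If this increment is at most $1$, then Lemma 5(1) and (7) give $\rho(s_{l+1})\le\rho(s_l)+C/k$.

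For large $k$, the argument can thus be repeated until $\ell$ has increased by $1$, which takes at most $1+1/c_1$ steps.

Let $\Gamma$ be the boundary curve that was lapped, and let $y$ be a point of $\Gamma$ nearest to the goal. The normal segment from $y$ into $\mathcal N$ points toward the goal, and the agent has met it. By (8),
$$\log\|y\|\ge\rho_0-2c_0.\tag{9}$$

On the other hand, $[s_0,s_0+\delta]$ contains an entry. At that entry $p\ge0$ and $\beta\le2H/k$, and Lemma 5(1) gives $\rho\le\rho_0+\delta/k$. Draw from it the segment with direction $-(1+\nu)$ in the coordinate $w$. Since $1+p\ge1$, both $\rho$ and $\beta$ decrease along this segment at rate at least $c$, over a length $c$.

The segment therefore crosses $\Gamma$ exactly once, and it ends at a point with $\rho\le\rho_0-c_2$, where $c_2>0$ does not depend on $c_0$. The curve $\Gamma$ separates that point from the goal, so $\log\|y\|\le\rho_0-c_2$. This contradicts (9) when $2c_0<c_2$. ∎

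By Lemma 3, almost every trajectory has an inactive point. By Lemma 6 it then enters a ball about the goal on which $\beta\ge1/(2H)$. In that ball the closed loop is $\dot x=-\beta x$. This proves Theorem 1. ∎

## 5 Proof of Theorem 2

The notation of this section is independent of that of Section 4. Replacing $\beta$ by $\beta/H$ and $H$ by $H^2$, we may assume $\|\nabla\beta\|\le1$. Fix a small $a>0$ such that $\beta\ge200a$ on the cube $\mathcal B=[-a,a]^n$. For each *level* $j\ge0$ put
$$a_j=12^{-j}a,\qquad y_j=b/a_j.$$
Along a path, $b$ stands for $\beta(x)$. All choices below depend only on $n$ and $H$.

### 5.1 Programs of guarded moves

A *move* is a pair $(v,h)$, consisting of a direction $v\in\{\pm e_1,\dots,\pm e_n\}$ and a smooth *guard* $h(x,b)\in[0,1]$. A compact path in $\mathcal F$ *executes* the move with tolerance $\epsilon$ if the following hold.

- **(M1)** The displacement from any point to any later point is within $\epsilon$ of a nonnegative multiple of $v$.
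- **(M2)** Every subpath on which $h=0$ has diameter at most $\epsilon$.
- **(M3)** At the last point, $h<1$.

A *program* is a finite list of moves, executed in order. A move with $h\equiv0$ is *idle*. The next two lemmas hold for all sufficiently small $\epsilon$. They remain true if a fixed number of idle moves is inserted, since this adds only $O(\epsilon)$ to the errors.

**The climb at level $j$.** This program has $N=4n$ moves. Their directions run through the $2n$ vectors $\pm e_l$, each used twice in succession. Put $\kappa=1/(4N)$. The guard of move $i$ is $A_i(y_j)\,E_i(v_i^\top x/a_j)$, where:

- $A_i=1$ on $[5-2i\kappa,\,100-2i\kappa]$, and $A_i=0$ at distance at least $\kappa$ from this interval;
- $E_i$ has period $L$, vanishes within distance $1$ of $iL/2+L\mathbb Z$, and equals $1$ at distance at least $2$ from that set.

**Lemma 7.** *Let $L$ be large and then $a$ small. An execution of the climb with tolerance $\epsilon a_j$ that starts with $y_j\ge5$ ends with $y_j\ge99$.*

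*Proof.* Measure lengths in units of $a_j$, and write $y=y_j$. By (M2) and induction, move $i$ starts with
$$y\ge5-(2i-1)\kappa-O(\epsilon).$$

Suppose that $y>100-2i\kappa$ at the end of some move $i$, where $i=0$ denotes the start. All later guards vanish for $y\ge100-(2i+1)\kappa$. By (M2), the agent then moves only $O(\epsilon)$ further, and the claim holds.

Suppose this never happens. At the start $\beta\le100a\le1/H$, so some direction $v$ has $v^\top\nabla\beta\ge2c$, where $c=1/(2H\sqrt n)$. By (M1) and (M2), each move has diameter at most $L+3$. For small $a$, the bound $v^\top\nabla\beta\ge c$ therefore holds on a ball that contains the execution.

Neither of the two moves with direction $v$ lowers $y$ by more than $\epsilon$. So both end with $A_i=1$, and by (M3) both end with $E_i<1$. The second of them thus advances by at least $L/2-5$. This raises $y$ by more than $100$ if $L$ is large, which is a contradiction. ∎

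**The search.** Put $d=a/n$ and $\zeta=d/20$. Consider the grid graph on $d\mathbb Z^n\cap\{\|x\|\le H\}$. The search has one round for each subtree of this graph that contains the root $0$. A round has three parts, in which distances are taken in the maximum norm.

1. Perform the climb at level $0$.
2. For $l=1,\dots,n$, move along $e_l$. The guard is $0$ if $x_l$ is within $\zeta$ of $d\mathbb Z$, and $1$ if it is at least $2\zeta$ away.
3. For each edge from a vertex $z$ to its parent $z'=z+dv$, in order of decreasing depth, move along $v$. The guard is $1$ if $x$ is within $4\zeta$ of the edge and $v^\top(z'-x)\ge2\zeta$. It is $0$ if $x$ is at least $5\zeta$ from the edge or $v^\top(z'-x)\le\zeta$.

The guards in parts 2 and 3 are further multiplied by a function of $y_0$ that is $0$ for $y_0\le6$ and $1$ for $y_0\ge7$.

**Lemma 8.** *An execution of the search with tolerance $\epsilon a$ that starts with $y_0\ge5$ meets the interior of $\mathcal B$.*

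*Proof.* By Lemma 7 and (M2), every round starts with $y_0\ge5$ and has $y_0\ge99$ after its climb.

Keep the grid edges along which $y_0\ge90$, and let $\mathcal T$ be a spanning tree of the component of $0$. The set $\{y_0\ge95\}$ is connected and contains $0$. The grid cubes that meet it have diameter at most $a$, so all their edges are kept. Hence $\mathcal T$ contains every grid point with $y_0\ge95$.

Consider the round of $\mathcal T$. Part 2 brings the agent within $2\zeta+O(\epsilon a)$ of a grid point at Euclidean distance at most $2a$ from the end of the climb. This point belongs to $\mathcal T$.

In part 3, the move of the edge from $z$ to $z'$ carries an agent near $z$ to a point near $z'$. It leaves an agent near any other vertex near that same vertex. In both cases the error stays below $2\zeta+O(\epsilon a)<3\zeta$. Since the edges are taken in order of decreasing depth, the round ends within $3\zeta$ of $0$. ∎

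For $j\ge1$, the program of level $j$ is its climb. The program of level $0$ is the search, followed by one move whose guard is $0$ for $y_0\le3$ and $1$ for $y_0\ge4$. We insert idle moves so that all programs have the same length $S$ and move $s$ is parallel to $e_s$, with the index taken modulo $n$.

Write $(v_{j,s},h_{j,s})$ for move $s$ of level $j$. **From here on, upper bounds on $y_j$ in the definitions and ranges of level $j$ are omitted when $j=0$.** The guards satisfy
$$\|\nabla h_{j,s}\|\le C/a_j,\qquad h_{j,s}=0\ \text{ unless }3<y_j<100,\qquad\max_sh_{j,s}=1\ \text{ if }6\le y_j\le84.\tag{10}$$
For $j\ge1$, the last property is provided by the first two moves of the climb.

### 5.2 Isolating the moves in tubes

Let $\lambda$ be the reciprocal of a large integer, to be chosen last. Put $\tau_j=\lambda a_j$ and $M=2000S$. The *blocks* of level $j$ are the cubes of the grid $\tau_j\mathbb Z^n$. Each block is divided into $M^n$ *cells*, which we index by $\mathbb Z^n$. Define
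$$z_1=(M/2,\dots,M/2),\qquad z_{s+1}=z_s+10e_s+e_{s+2}.$$

For $1\le s\le S$, the *tube* $T_{j,s}$ is the union of the cells $z_s+\mathbb Ze_s+M\mathbb Z^n$. It is a periodic family of parallel straight rods. Two faces of the cell $z_s+10e_s$, and of its periodic translates, have special roles. The *exit* is the face shared with the cell $z_{s+1}$. The *gate* is the front face in the direction $v_{j,s}$.

The hypothesis $n\ge3$ is used to keep the tubes apart.

- Consecutive tubes are offset by one cell in the coordinate $s+2$, which is transverse to both. They touch only at the exits.
- If $s'\ge s+2$, then $z_{s'}-z_s$ has a component between $10$ and $M/100$ that is transverse to both tubes.
- On a tube of level $j$, all but one of the coordinates are within $\tau_j/100$ of $\tau_j(\mathbb Z+\frac12)$, which is a subset of $\tau_{j+1}\mathbb Z$. Tubes of levels $j$ and $j+1$ are therefore at least $\tau_{j+1}/3$ apart.

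Thus the rods of two consecutive levels are well separated, except for perpendicular pairs that touch in one face. A path can go around any rod that it meets, so removing the rods leaves each block of the coarser level connected.

A *pattern* consists of the following data:

- one level, or two consecutive levels, declared *present*;
- one of the present levels, declared *capturing*;
- a label *running* or *stopped* for each tube of a present level, such that some tube of the capturing level is running.

A pattern uses the cells of its finest level and the blocks of its coarsest level. A cell is *free* if it lies in no present tube. An *arrow* is an ordered pair of cells with a common face. The pattern allows four kinds of arrows:

- **(a)** arrows inside a tube, except those in the direction $-v_{j,s}$ and, if the tube is stopped, those through a gate;
- **(b)** arrows out of a stopped tube through an exit;
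- **(c)** arrows between free cells of the same block;
- **(d)** arrows from a free cell into the first tube of the capturing level.

From every cell, some path of allowed arrows leads to a running tube. Indeed, a stopped tube leads to the next tube, and the last tube leads to a free cell. The free cells lead to the first tube of the capturing level, and that level has a running tube.

**Lemma 9.** *For each pattern $\Pi$, with blocks of side $\tau$, there is a smooth field $X_\Pi$ with $\|X_\Pi\|\le C\tau$ and $\|DX_\Pi\|\le C$ that has the following properties.*

1. *On each face of a cell, its normal component is zero or points along an allowed arrow that does not leave $\mathcal B$.*
2. *$\operatorname{div}X_\Pi\ge c$ on all faces, and on all cells outside $\mathcal B$ that are not in a running tube.*
3. *$\operatorname{div}X_\Pi+v_{j,s}^\top X_\Pi/\tau_j\ge c$ on $T_{j,s}\setminus\mathcal B$, for every present tube.*

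*The constants $c,C>0$ are independent of $\Pi$ and $\lambda$.*

*Proof.* See Appendix C. ∎

### 5.3 The feedback and the stability of the target

Choose smooth functions $\mu_j(b)$ and $\gamma_j(b)$ with values in $[0,1]$ and derivatives $O(1/a_j)$, as follows. The function $\mu_j$ equals $1$ for $2\le y_j\le120$ and vanishes unless $1<y_j<132$. The functions $\gamma_j$ sum to $1$ on $b>0$, and $\gamma_j$ vanishes unless $6<y_j<84$.

To define weights on the patterns at $(x,b)$, make the following independent random choices. Level $j$ is present with probability $\mu_j$. The capturing level has the distribution $(\gamma_j)$. The tube $T_{j,s}$ runs with probability $h_{j,s}$. Since $132<12^2$, at most two consecutive levels are present. The capturing level is present, and by (10) it has a running tube. So the outcome is a pattern.

Let $\omega_\Pi(x,b)$ be the probability of $\Pi$, and define the deterministic field
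$$F^\circ(x,b)=\sum_\Pi\omega_\Pi(x,b)\,X_\Pi(x).$$
The number of nonzero terms is bounded. A term with present level $j$ has $a_j<b$, $\|X_\Pi\|\le C\lambda a_j$ and $\|\nabla\omega_\Pi\|\le C/a_j$. Hence $F^\circ$ is smooth for $b>0$, has bounded derivatives, and is $O(b)$. Extended by zero, it is a scalar feedback.

The same bounds control the divergence of the closed loop $G^\circ(x)=F^\circ(x,\beta(x))$:
$$\operatorname{div}G^\circ=\sum_\Pi\omega_\Pi\operatorname{div}X_\Pi+O(\lambda).\tag{11}$$
The unknown gradient $\nabla\beta$ enters only through the error term. For small $\lambda$, Lemma 9 gives $\operatorname{div}G^\circ>0$ on $\partial\mathcal B$. It also gives the following inequalities outside $\mathcal B$.

- **(D1)** $\operatorname{div}G^\circ>0$, except possibly at points of a tube $T_{j,s}$ where $h_{j,s}>0$.
- **(D2)** $\operatorname{div}\big(e^{v_{j,s}^\top x/\tau_j}G^\circ\big)>0$ at points of $T_{j,s}$ where $\mu_j=1$.

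We next alter the field inside $\mathcal B$. Since $F^\circ$ is independent of $b$ for $b\ge100a$, the restriction of $G^\circ$ to $\mathcal B$ is the same in every world. Choose a smooth field $G_1$ on $\mathcal B$ that equals $G^\circ$ near $\partial\mathcal B$ and equals $-R\,\chi(\|x\|)\,x$ for $\|x\|\le2a/3$. Here $\chi>0$ is constant near $0$, and $\chi(r)=r^{-n-1}$ for $r\ge a/3$.

Let $\Omega=\operatorname{int}\mathcal B\setminus\{\|x\|\le a/2\}$. The divergence of $G_1$ is positive near $\partial\Omega$. For large $R$, its integral over $\Omega$ is positive by the divergence theorem. Hence some smooth positive function on $\Omega$ has the same integral and agrees with $\operatorname{div}G_1$ near $\partial\Omega$.

On a connected open set, a smooth compactly supported function with integral zero is the divergence of a smooth compactly supported field (Bott and Tu, 1982, Chapter I). Adding such a field to $G_1$ gives a field $G_2$ with positive divergence on $\Omega$. The final feedback is
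$$F(x,b)=F^\circ(x,b)+\xi(b)\,(G_2-G^\circ)(x).$$
The difference is extended by zero outside $\mathcal B$. The smooth cutoff $\xi$ is $0$ for $b\le100a$ and $1$ for $b\ge200a$.

The closed loop of $F$ equals $G^\circ$ outside $\mathcal B$ and $G_2$ inside. The goal is asymptotically stable and attracts the ball $\|x\|\le a/2$. By Lemma 9(1), the cube $\mathcal B$ is forward invariant. By Lemma 1 on $\Omega$, almost every trajectory that enters $\mathcal B$ converges to the goal.

### 5.4 Ordering on the levels

It remains to show that almost every trajectory enters $\mathcal B$. We discard two null sets.

First, almost every trajectory meets the countably many grid hyperplanes only transversally, and avoids the intersections of perpendicular ones. To see this, apply Sard's theorem to the flow map from $(\Sigma\cap\mathcal F)\times\mathbb R$ to $\mathcal F$, for each hyperplane $\Sigma$. Its critical points are exactly the tangencies. The intersections have codimension two, so they sweep out null sets.

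Second, by Lemma 1, almost no trajectory eventually stays in the region where the inequality of (D1) holds. The same is true for each of the countably many regions in (D2).

Suppose that one of the remaining trajectories never enters $\mathcal B$. While $\mu_j=1$, every pattern of positive weight has level $j$ present. By Lemma 9(1), the trajectory then obeys four rules.

- It enters the union of the tubes of level $j$ only through $T_{j,1}$, at a point where $\gamma_j>0$. We call this a *capture* at level $j$.
- It leaves $T_{j,s}$ only through an exit, at a point where $h_{j,s}<1$.
- It passes a gate of $T_{j,s}$ only where $h_{j,s}>0$.
- Inside $T_{j,s}$ it crosses no face of level $j$ in the direction $-v_{j,s}$.

Gates are spaced $\tau_j$ apart. Each completed visit to $T_{j,s}$ therefore executes move $s$ with tolerance $2\lambda a_j$. We take $\lambda$ so small that Lemmas 7 and 8 apply and $2S\lambda<1$.

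All guards of level $j$ vanish when $y_j$ is in $[2,3]$ or, for $j\ge1$, in $[100,101]$. In either range, the agent can move at most $2S\lambda a_j<a_j$ within the tubes of level $j$. So it cannot traverse either range while it stays in those tubes.

*The trajectory is captured at some time.* Suppose it is not. By (D1), there are arbitrarily large $t$ at which $x(t)$ lies in some $T_{j,s}$ with $h_{j,s}>0$. Follow the trajectory backward from such a $t$. It cannot have entered the tubes of level $j$ while $\mu_j=1$, and it cannot have traversed the two ranges inside them. So it lies in these tubes, with $\mu_j=1$, on all of $[0,t]$.

At most two levels have $\mu_j=1$ at time $0$. For one of them, therefore, the same holds for all time. The index $s$ is nondecreasing, so the trajectory eventually stays in one tube. This was excluded by (D2).

*A capture at level $j\ge1$ is followed by a capture at level $j-1$.* At the capture, $6<y_j<84$. Afterward $\mu_j=1$ for as long as the agent is in the tubes of level $j$, and by (D2) it stays in none of them forever. It therefore executes the whole program. By Lemma 7 it leaves the last tube with $99\le y_j\le101$, so that $8.2<y_{j-1}<8.5$.

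While $8<y_{j-1}<9$, every pattern of positive weight has present levels $j-1$ and $j$, and capturing level $j-1$. Until it is captured at level $j-1$, the agent is thus confined to the free cells of one block of that level. For small $\lambda$, the bounds $8<y_{j-1}<9$ hold throughout this block. By (D1), the agent cannot stay in its free cells forever.

By induction, the trajectory is captured at level $0$. For the same reasons as above it then executes the search, and by Lemma 8 it enters $\mathcal B$. This contradiction proves Theorem 2. ∎

## 6 Conclusions

The position relative to the goal and one scalar reading suffice for safe, almost global navigation by a static Lipschitz feedback. This holds in every dimension $n\ge2$ and for smooth obstacles of every shape, given one bound on the size and smoothness of the world. Curvature conditions, star shape, normals, centers and memory are therefore requirements of particular designs, and the navigation problem itself imposes none of them.

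The remaining questions are quantitative. The planar law needs a high gain, and an agent that starts very near a wall may make many laps before it is released. Both constructions store information in the position, so they require precise measurements, and the tradeoff between precision and internal memory is unknown. It is also open whether a closed formula like (2), with short trajectories, exists in three dimensions.

## Appendix A. Proof of Lemma 2

On $\mathcal A$ we have $m>1/2$. Put
$$E=\operatorname{Re}(fe^{-i\varphi})=m-(1-m)\cos\varphi.$$
Then $E>0$, which gives $|\psi-\varphi|<\pi/2$. Direct calculation gives
$$|f|^2=2mE-(2m-1),\qquad E-P=1-\cos\varphi,\qquad E+P=(2m-1)(1+\cos\varphi).$$
Hence $|f|^2\le2mE$ and $|P|\le E$.

As a function of $(\varphi,m)$, the angle $\psi=\arg f$ satisfies
$$\partial_\varphi\psi=\frac{mE}{|f|^2}\ge\frac12,\qquad|\partial_m\psi|=\frac{|\sin\varphi|}{|f|^2}\le\frac1{m|f|}.$$
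Put $\gamma=g\,mE/|f|^2$, so that $\gamma\ge g/2\ge ck^2$.

We have $\varphi'=g\cos\Theta$. Where $\varphi\not\equiv\pi$, we also have $|m'|\le k|P|/(2|f|)$. Therefore
$$|\psi'-\gamma\cos\Theta|\le\frac{kE}{2m|f|^2}\le\frac{2k}g\,\gamma\le\frac Ck\,\gamma.$$
At almost every parameter with $\varphi\equiv\pi$, both $\psi'$ and $\varphi'$ vanish, so the bound holds there too. Finally $|\alpha'|\le C\le C\gamma/k^2$, which gives the same form for $\Theta'=\psi'-\alpha'$. ∎

## Appendix B. Proof of Lemma 5

Since $\nu$ turns by at most $1/10$ on $J$, one of four inequalities holds throughout $J$. In each case we prove part 1 and bound the length that is active but not forward. We then bound the inactive length.

*Case $p\le-1/2$.* By Lemma 4 there is no entry. All of $J$ is inactive, and $u'<0$.

*Case $p\ge1/2$.* Wherever $\varphi\equiv\pi$ we have $\varphi'=-gp<0$. So $j$ is nonincreasing, and it drops at every entry. If it drops to $l$ at an entry, then $2\pi l\le ku\le2\pi(l+1)$ there. At the end of that sojourn, $ku\le2\pi j\le2\pi l$. No sojourn completed in $J$ raises $u$, which proves part 1.

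Distinct entries have distinct $l$, so there are at most $kD+2$ of them. At an entry $\cos\Theta=-p\le-1/2$, so there is no backward phase. The turns have total length at most $C(kD+2)/k^2$.

For the other two cases, note that $u'=\cos\psi$. In a sojourn, Lemma 2 gives
$$u''=-\gamma\sin\psi\,\big(p\cos\psi+q\sin\psi+O(1/k)\big).$$
Consequently,
$$|q|\ge\tfrac12\ \text{ and }\ |u'|\le\tfrac14\quad\Longrightarrow\quad-\operatorname{sign}(q)\,u''\ge ck^2.\tag{12}$$

*Case $q\ge1/2$.* Every sojourn starts with $u'=-1$, and by (12) it keeps $u'\le-1/4$. Thus $u$ decreases on $J$, and the active length is at most $4D$.

*Case $q\le-1/2$.* Points with $u'>0$ are active. By (12), once $u'>0$ this remains true to the end of $J$. That final interval lies in one sojourn. It contains no backward motion, since backward motion has $u'\le q+\eta<0$. Its length outside the forward phase is therefore at most $C/k^2$.

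Before this interval $u$ is nonincreasing, which proves part 1. There, the active points with $u'<-1/4$ have total length at most $4D$. By (12), the points with $-1/4\le u'\le0$ occupy a length at most $C/k^2$ in each sojourn.

If a sojourn contains such points and ends in $J$, it ends with $u'\ge-1/4$. At its end, then, $\varphi\not\equiv\pi$, and so $ku\in2\pi\mathbb Z$. These end values are distinct, because $u$ strictly decreases at every entry. Hence there are at most $kD+2$ such sojourns, and they contribute at most $C(kD+2)/k^2$.

*The inactive length.* At an inactive point $m\le1/2$, so $Q^2\le m(1-\cos\varphi)$. Therefore
$$-P=(1-2m)+m(1-\cos\varphi)\ge2\sqrt{1-2m}\;|Q|.$$
Moreover,
$$1-2m=\min(1,|\sigma|)\ge\omega(ku),\qquad\text{where }\omega(t)=\min\big(1,\operatorname{dist}(t,2\pi\mathbb Z)\big).$$
It follows that $1\le|u'|+|\theta'|\le2|u'|\,\omega(ku)^{-1/2}$.

On the inactive set, $u$ is nonincreasing by part 1, and $u'<0$. Changing variables bounds the length of this set by
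$$2\int_{u(s_0)-D}^{u(s_0)}\omega(ku)^{-1/2}\,du\le C(D+1/k),$$
since $\omega^{-1/2}$ is periodic and locally integrable. ∎

## Appendix C. Proof of Lemma 9

Use coordinates $u$ in which the cells have side $1$. A field $X(u)$ corresponds to the field $qX(x/q)$, where $q$ is the true side of a cell, and this scaling preserves divergence. Property 3 becomes
$$\operatorname{div}X+\vartheta\,v^\top X\ge c,\qquad\vartheta=q/\tau_j\in\{1/M,\ 1/(12M)\}.$$

Let $\phi$ be smooth, positive on $(0,1)$, zero elsewhere, symmetric about $1/2$, and of integral $1$. For the cell $Q=z+[0,1]^n$, put $\Phi_Q=\prod_i\phi(u_i-z_i)$. To the arrow from $Q=[0,1]^n$ to $Q'=Q+e_1$ assign the field
$$Z_{QQ'}=\Big(\int_{u_1-1}^{u_1}\phi\Big)\prod_{i>1}\phi(u_i)\;e_1.$$
Define the fields of the other arrows by symmetry. The field $Z_{QQ'}$ is supported in $Q\cup Q'$ and vanishes on all faces except the common one. It satisfies
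$$\operatorname{div}Z_{QQ'}=\Phi_Q-\Phi_{Q'}.$$

For each cell outside the running tubes, choose an allowed path that ends on first reaching a running tube. Make these choices periodically. Let $Z$ be the sum of the fields of all arrows on all these paths. Then $\operatorname{div}Z=\Phi_Q$ on each cell outside the running tubes, and $\operatorname{div}Z\ge-C\Phi_Q$ on the other cells. By rule (a), $v^\top Z\ge0$ on every present tube.

Next add to $Z$ the fields of all arrows in the direction $v$ in each running tube, with a large common weight $W$. This leaves the divergence unchanged. On a cell of a running tube, it increases $v^\top Z$ by $W$ times the product of the transverse factors of $\Phi_Q$. That increase is at least $W\Phi_Q/\max\phi$.

Now delete the fields of all arrows that leave $\mathcal B$, which is a union of blocks. A cell outside $\mathcal B$ loses only incoming arrows. Its divergence does not decrease, and $v^\top Z\ge0$ still holds on tubes. If it loses an arrow of weight $W$, its divergence gains $W\Phi_Q$. For large $W$, the cells outside $\mathcal B$ therefore satisfy
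$$\operatorname{div}Z\ge\Phi_Q\ \text{ off the running tubes},\qquad\operatorname{div}Z+\vartheta\,v^\top Z\ge\Phi_Q\ \text{ on all present tubes}.$$
On every face, $\operatorname{div}Z=0$.

It remains to make the inequalities strict on the faces. Choose a smooth $1$-periodic function $g$ with
$$g(0)=0,\qquad g'(0)=1,\qquad g'\ge-\frac1{2n},\qquad|g|\le\frac14.$$
The field $Y=(g(u_1),\dots,g(u_n))$ is tangent to all faces. On the faces it satisfies $\operatorname{div}Y\ge1/2$ and $|\vartheta\,v^\top Y|\le1/4$. So $Y$ satisfies both inequalities strictly on a neighborhood of the faces. Outside that neighborhood, $\Phi_Q$ has a positive lower bound on $Q$.

Hence $X=Z+\varepsilon Y$ has properties 1–3 for small $\varepsilon>0$. Up to dilation there are only finitely many patterns, and the estimates hold whichever arrows were deleted. The constants are therefore independent of $\Pi$ and $\lambda$. ∎
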